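# UMOTS: Minimax and Asymptotically Optimal Thompson Sampling for SubGaussian and General Reward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms that are both minimax and asymptotically optimal have been found one reward model at a time. For the standard 1-subGaussian model, such guarantees stop at the Gaussian constant $2/\Delta$. We give an anytime Thompson sampling type algorithm, UMOTS, whose input is an arbitrary set of reward laws with a bounded central moment of order $p\in(1,2]$. Its regret is $O(K^{1-1/p}T^{1/p})$ after initialization, with no logarithmic factor, and its asymptotic number of pulls of each suboptimal arm is locally minimax in every model. It attains the Burnetas–Katehakis bound on every instance of the subGaussian model, the moment models and all closed convex models. In any closed model it attains that bound outside a countable set of optimal means, and we show that exceptions are unavoidable. For every non-Gaussian 1-subGaussian law, the optimal constant is smaller than $2/\Delta$ except at isolated gaps. We also determine the exact asymptotic price of requiring minimax optimality on a larger model.

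## 1 Introduction

In a $K$-armed bandit $\nu=(P_1,\dots,P_K)$, arm $i$ returns independent rewards from an unknown law $P_i$ with mean $\mu_i$. We label the arms so that $\mu_1=\max_i\mu_i$ and put $\Delta_i=\mu_1-\mu_i$. If $T_i(t)$ counts the pulls of arm $i$ in the first $t$ rounds, the regret is
$$R_\nu(T)=\sum_i\Delta_i\,\mathbb E_\nu[T_i(T)].$$

The learner knows a *model* $\mathcal D$, a set of laws containing every $P_i$, and is judged by two benchmarks. The first is the worst-case regret, which has order $\sqrt{KT}$ for Gaussian or Bernoulli rewards (Auer et al., 2002; Audibert and Bubeck, 2009). The second is the bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996): every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R_\nu(T)}{\log T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_{\mathcal D}(P_i,\mu_1)},\qquad \mathcal K_{\mathcal D}(P,x)=\inf\{\mathrm{KL}(P,Q):Q\in\mathcal D,\ m(Q)>x\},\tag{1}$$
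where $m(Q)$ is the mean of $Q$.

Jin et al. (2021) showed that clipping makes Thompson sampling minimax optimal, and that a Rayleigh sampling distribution meets both benchmarks for Gaussian rewards. For 1-subGaussian rewards they reach the constant $\sum_i2/\Delta_i$, at the price of an iterated logarithm in the worst case. They call this constant optimal because Gaussian laws are subGaussian. That argument identifies the hardest instance with given means, but it does not show that (1) is attained on other instances.

Their results raise three questions. What is the best constant for subGaussian rewards? In which models can both benchmarks be met? What happens when the two guarantees are required on different models?

**Main Contributions.** We answer these questions with one algorithm, Universal MOTS (UMOTS).

- For every model with a bounded central $p$-th moment, UMOTS has the minimax rate at all horizons (Theorem 1). For every suboptimal arm, no consistent policy improves on its asymptotic constant throughout a neighborhood of that arm's law (Theorems 2 and 3). We assume no convexity, continuity or parametric form.
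- This constant equals (1) whenever $\mathcal K_{\mathcal D}$ is lower semicontinuous in its first argument, which we verify for broad classes of models (Proposition 1). Some condition is necessary: there is a compact model in which no policy attains (1) on all instances (Theorem 4).
- For regular models $\mathcal D\subseteq\mathcal C$, asymptotic optimality on $\mathcal D$ is compatible with minimax optimality on $\mathcal C$ exactly when $\mathcal K_{\mathcal D}\le\frac p{p-1}\mathcal K_{\mathcal C}$ (Corollary 2).
- In the 1-subGaussian model, UMOTS attains (1) on every instance. The cost of an arm is $2/\Delta$ exactly when its subGaussian inequality is tight at $\lambda=\Delta$, and it can be smaller by an unbounded factor (Theorem 5).

**Table 1.** Proved guarantees for several reward models.

| Algorithm | Reward model | Minimax | Attains (1) | Reference |
|---|---|---|---|---|
| KL-UCB$^{++}$ | exponential family | Yes | Yes | Ménard and Garivier (2017) |
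| MOTS | subGaussian | Yes | No | Jin et al. (2021) |
| MOTS-$\mathcal J$ | Gaussian | Yes | Yes | Jin et al. (2021) |
| ExpTS$^+$ | exponential family | Yes | Yes | Jin et al. (2022) |
| KL-UCB-switch | all laws on $[0,1]$ | Yes | Yes | Garivier et al. (2022) |
| Robust MOSS | bounded raw moment | Yes | – | Wei and Srivastava (2021) |
| $\mathrm{KL}_{\inf}$-UCB | bounded raw moment | – | Yes | Agrawal et al. (2021) |
| UMOTS | subGaussian, moment, closed convex | Yes | Yes | Corollary 1 |
| UMOTS | any model | Yes | in the local sense | Theorems 1–3 |

**Notations.** Fix $K\ge2$, $p\in(1,2]$ and $q=p/(p-1)$. Let $\mathcal V_p$ be the set of laws with $\mathbb E|X-\mathbb EX|^p\le1$. From now on a model is any nonempty subset of $\mathcal V_p$; other known moment bounds are handled by rescaling. The 1-subGaussian model is
$$\mathcal G=\{Q:\ \mathbb E_Qe^{\lambda(X-m(Q))}\le e^{\lambda^2/2}\text{ for all }\lambda\in\mathbb R\}\subset\mathcal V_2.$$
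Closedness refers to weak convergence, metrized by the Lévy distance $d$. We write $y_+=\max\{y,0\}$ and use $\inf\emptyset=\infty$ and $1/\infty=0$. The letter $C$ denotes constants that depend only on $p$.

A policy is *consistent* on $\mathcal D$ if $R_\nu(T)=o(T^a)$ for all $a>0$ and $\nu\in\mathcal D^K$. It is *asymptotically optimal* on $\mathcal D$ if $R_\nu(T)/\log T$ converges to the right side of (1) for all such $\nu$. It is *minimax optimal* on $\mathcal C$ if $R_\nu(T)=O(K^{1/q}T^{1/p}+\sum_i\Delta_i)$ uniformly on $\mathcal C^K$. This rate cannot be improved on $\mathcal V_p$ (Bubeck et al., 2013), nor for $p=2$ on a model containing the Gaussian or Bernoulli family. In lower bounds, policies may know $T$.

## 2 Related Work

Burnetas and Katehakis (1996) attain (1) under regularity conditions that must be checked for each model. Nonparametric cases include bounded and semibounded rewards (Honda and Takemura, 2015) and bounded raw moments (Agrawal et al., 2021). Baudry et al. (2023) give sufficient conditions for randomized policies and verify them for several models, including ones defined by moments. A recent preprint (arXiv:2612.15875) derives asymptotically optimal policies from log-optimal e-values, and may overlap with the asymptotic half of our results for some models.

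The closest works are those in Table 1 that meet both benchmarks. Jin et al. (2022) also remove the iterated logarithm for subGaussian rewards, while keeping the constant $2/\Delta$. To our knowledge, the two benchmarks have not been met together for $\mathcal G$, for heavy-tailed models, or for general models. Fan and Glynn (2021) show that asymptotically optimal policies are fragile under misspecification. Corollary 2 gives the exact cost of protecting the minimax rate against it.

Several of our tools are borrowed:

- Sampling with a tail of the form $e^{-n\cdot\text{divergence}}$ follows Honda and Takemura (2011) and Jin et al. (2021, 2022).
- Empirical divergences on growing partitions, and weak-topology relaxations of the alternative, come from universal testing (Hoeffding, 1965; Tusnády, 1977; Zeitouni and Gutman, 1991).
- Our clipping threshold combines anytime MOSS (Degenne and Perchet, 2016) with medians of means, which Bubeck et al. (2013) used for bandits.
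- Lemma 3 adapts the argument of Agrawal and Goyal (2017).
- The pointwise bound in Theorem 3 is the known change-of-measure bound for policies with polynomial regret (Salomon et al., 2013).

## 3 Universal Minimax Optimal Thompson Sampling Algorithm

The input is a pair of models $\mathcal D\subseteq\mathcal C\subseteq\mathcal V_p$. We want a small asymptotic constant on $\mathcal D$ and the minimax rate on $\mathcal C$. The main case is $\mathcal C=\mathcal D$.

UMOTS is a Thompson sampling type algorithm in the sense of Jin et al. (2021): it draws an independent index for each arm and plays the largest. As in MOTS, the index does not come from a Bayesian posterior. We describe it for an arm with rewards $X_1,\dots,X_n$, empirical law $\hat P_n$ and empirical mean $\hat\mu_n$.

### 3.1 The sampling distribution

Let $k=\lceil n^{1/4}\rceil$ and $\Lambda_n=\{j/k:j\in\mathbb Z,\ |j|\le k^2\}$. These points cut $\mathbb R$ into $2k^2+2$ intervals, each closed at its finite right endpoint. Call this partition $\Pi_n$. The score of a law $Q$ is
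$$\ell_n(Q)=n\sum_{S\in\Pi_n}\hat P_n(S)\log\frac{\hat P_n(S)}{Q(S)}-\beta_n,\qquad\beta_n=(2k^2+4)\log(n+1)=o(n).$$
Draw $\xi\sim\mathrm{Exp}(1)$ and set
$$\tilde\theta=\sup\big\{m(Q):\ Q\in\mathcal D\text{ and }\ell_n(Q)\le\xi,\ \text{ or }\ Q\in\mathcal C\text{ and }q\,\ell_n(Q)\le\xi\big\},\tag{2}$$
with $\sup\emptyset=-\infty$. For each of the finitely many histograms, $\tilde\theta$ is a monotone function of $\xi$. It is therefore measurable for arbitrary models.

### 3.2 Clipping

Let $b_0$ be the least power of two with $b_0\ge30q$. For powers of two $b_0\le b\le s$, split $X_1,\dots,X_s$ into $b$ equal blocks, and let $M_{s,b}$ be the $(b/2)$-th smallest block mean. Define
$$w_{s,b}(t)=32\Big(\frac bs\Big)^{1/q}r_s(t)^{10/b},\qquad r_s(t)=\max\Big\{1,\frac t{Ks}\Big\}.$$
For $n\ge b_0$, let $\bar n$ be the largest power of two not exceeding $n$. The clipping threshold is
$$\tau_n(t)=\min_b\{M_{\bar n,b}+w_{\bar n,b}(t)\},\tag{3}$$
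where $b$ ranges over the powers of two in $[b_0,\bar n]$. It is nondecreasing in $t$.

Finally, let
$$g(y)=y-\gamma\min\{1,(y-\hat\mu_n)_+\},\qquad\gamma=n^{1/(2q)}t^{-1/q},\qquad g(\pm\infty)=\pm\infty.$$
Since $n\le t$, we have $\gamma\le t^{-1/(2q)}\le1$, so $g$ is nondecreasing. The index is
$$\theta=\min\big\{\tau_n(t),\ \max\{\tau_n(t)-n,\ g(\tilde\theta)\}\big\}.\tag{4}$$

> **Algorithm 1: UMOTS$(\mathcal D,\mathcal C)$**
> 1. Pull each arm $b_0$ times.
> 2. In each round $t>b_0K$, compute $\theta_i(t)$ for every arm $i$ from (2)–(4), using its $n=T_i(t-1)$ rewards and a fresh draw $\xi_i(t)$.
> 3. Play $A_t\in\arg\max_i\theta_i(t)$, breaking ties by a fixed rule.

The upper clip removes the overestimation caused by $\beta_n$. The lower clip limits the damage of a pessimistic sample. The small shift $g$ accounts for the strict inequality in (1): an arm that could at best tie with the optimal arm needs no further exploration.

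## 4 Theoretical Analysis of UMOTS

### 4.1 Regret of UMOTS for general models

**Theorem 1 (Minimax optimality).** For all models $\mathcal D\subseteq\mathcal C$, all $K$ and $T$, and all $\nu\in\mathcal C^K$, UMOTS satisfies
$$R_\nu(T)\le C\,K^{1/q}T^{1/p}+b_0\sum_i\Delta_i.$$

For $p=2$ the first term is $C\sqrt{KT}$. The constant does not depend on the models.

To state the asymptotic bound, define
$$J(P,x)=\min\{\mathcal K_{\mathcal D}(P,x),\ q\,\mathcal K_{\mathcal C}(P,x)\},\qquad\underline J(P,x)=\sup_{\eta>0}\ \inf_{d(P',P)<\eta}J(P',x),$$
where $P'$ ranges over all laws on $\mathbb R$. Thus $\underline J$ is the lower semicontinuous envelope of $J$ in its first argument. We define $\underline{\mathcal K}_{\mathcal D}$ in the same way, so that $\underline J=\min\{\underline{\mathcal K}_{\mathcal D},q\underline{\mathcal K}_{\mathcal C}\}$. When $\mathcal C=\mathcal D$, we have $J=\mathcal K_{\mathcal D}$.

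**Theorem 2 (Asymptotic regret).** Suppose $P_1\in\mathcal D$ and the other arms have arbitrary laws with finite means. For every suboptimal arm $i$, UMOTS satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E_\nu[T_i(T)]}{\log T}\le\frac1{\underline J(P_i,\mu_1)}<\infty.$$

The next theorem shows that this constant is optimal in every model. Write $\nu[P]$ for the instance obtained from $\nu$ by replacing $P_i$ with $P$.

**Theorem 3 (Lower bounds).** Let $\nu\in\mathcal D^K$ and $\Delta_i>0$. Consider any policy that is consistent on $\mathcal D$ and minimax optimal on $\mathcal C$. If $\mathcal C=\mathcal D$, consistency alone suffices.

(a) The policy satisfies $\liminf_T\mathbb E_\nu[T_i(T)]/\log T\ge1/J(P_i,\mu_1)$.

(b) There are laws $P^{(j)}\to P_i$ with $m(P^{(j)})\to\mu_i$, not depending on the policy, such that
$$\liminf_{j\to\infty}\ \liminf_{T\to\infty}\frac{\mathbb E_{\nu[P^{(j)}]}[T_i(T)]}{\log T}\ge\frac1{\underline J(P_i,\mu_1)}.$$
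For UMOTS, the corresponding double upper limit is at most $1/\underline J(P_i,\mu_1)$ along every sequence $P^{(j)}\to P_i$ with $m(P^{(j)})\to\mu_i$.

So any improvement on Theorem 2 is a form of superefficiency, which disappears under arbitrarily small perturbations of the arm's law.

Call a model $\mathcal M$ *regular at* $(P,x)$ if $\underline{\mathcal K}_{\mathcal M}(P,x)=\mathcal K_{\mathcal M}(P,x)$. Call it *regular* if this holds for all $P\in\mathcal M$ and $x\in\mathbb R$.

**Proposition 1.** Let $P$ have a finite mean. A closed model $\mathcal M$ is regular at $(P,x)$ for all but countably many $x$. A model $\mathcal M$ is regular at $(P,x)$ for every $x$ in each of the following cases:

1. $\mathcal M$ is closed and convex;
2. $\mathcal M=\mathcal V_p$;
3. $\mathcal M=\mathcal G$;
4. $\mathrm{KL}(P,Q_j)\to\mathrm{KL}(P,Q)$ whenever laws $Q_j\in\mathcal M$ converge weakly to a law $Q$.

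Case 1 covers Bernoulli rewards, bounded rewards and bounded raw moments. Case 4 covers Gaussian rewards with known variance or with unknown bounded variance. Theorems 1–3 and Proposition 1 immediately give two corollaries.

**Corollary 1 (Simultaneous optimality).** On every regular model $\mathcal D$, UMOTS$(\mathcal D,\mathcal D)$ is both minimax and asymptotically optimal. On every closed model, it is minimax optimal and attains (1) unless $\mu_1$ lies in a countable set determined by the model and the suboptimal laws.

**Corollary 2 (The price of minimax optimality).** Let $\mathcal D\subseteq\mathcal C$ be regular. Among policies that are consistent on $\mathcal D$ and minimax optimal on $\mathcal C$, the best asymptotic constant at $\nu\in\mathcal D^K$ is
$$\sum_{i:\Delta_i>0}\Delta_i\max\Big\{\frac1{\mathcal K_{\mathcal D}(P_i,\mu_1)},\ \frac1{q\,\mathcal K_{\mathcal C}(P_i,\mu_1)}\Big\},$$
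and UMOTS attains it at all such $\nu$. In particular, some policy is asymptotically optimal on $\mathcal D$ and minimax optimal on $\mathcal C$ if and only if
$$\mathcal K_{\mathcal D}(P,m(P'))\le q\,\mathcal K_{\mathcal C}(P,m(P'))\quad\text{for all }P,P'\in\mathcal D\text{ with }m(P)<m(P').$$

**Remark 1.** The condition can fail for standard models. Let $P=\mathcal N(0,1)$, $a=1/(2+\Delta^2)$ and $z=\Delta/(1-a)$. The law $aP+(1-a)\delta_z$ has mean $\Delta$ and variance $\frac1{2+\Delta^2}+\frac{\Delta^2}{1+\Delta^2}<1$. Increasing $z$ slightly shows that $\mathcal K_{\mathcal V_2}(P,\Delta)\le\log(2+\Delta^2)$. At $\Delta=4$, twice this bound is less than $\Delta^2/2$. Hence no policy is both asymptotically optimal for unit-variance Gaussians and minimax optimal for all laws of variance at most one.

The exceptional set in Corollary 1 cannot be removed by a better algorithm.

**Theorem 4.** There is a weakly compact model of laws on $[0,1]$ on which no two-armed policy is asymptotically optimal.

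### 4.2 Regret of UMOTS for subGaussian rewards

**Theorem 5.** For every $\nu\in\mathcal G^K$, UMOTS$(\mathcal G,\mathcal G)$ with $p=2$ satisfies
$$R_\nu(T)\le C\sqrt{KT}+64\sum_i\Delta_i\ \text{ for all }T,\qquad\lim_{T\to\infty}\frac{R_\nu(T)}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_{\mathcal G}(P_i,\mu_1)}.$$
Moreover, let $P\in\mathcal G$ have mean $\mu$ and variance $v$. Let $\Delta>0$ and $\kappa=\mathcal K_{\mathcal G}(P,\mu+\Delta)$.

(a) We have $\Delta/\kappa\le2/\Delta$, with equality if and only if $\mathbb E_Pe^{\Delta(X-\mu)}=e^{\Delta^2/2}$. Unless $P=\mathcal N(\mu,1)$, equality holds for only finitely many $\Delta$ in each bounded interval.

(b) If $\Delta\le1$, then $\Delta/\kappa\le16v/\Delta+8\sqrt{\log(2/\Delta)}$.

**Remark 2.** The coefficient of $1/\Delta$ is thus controlled by the actual variance, although the learner knows only the subGaussian parameter. For a deterministic arm with a small gap, the cost falls from $2/\Delta$ to $O(\sqrt{\log(1/\Delta)})$. Appendix C implements the sampler for $\mathcal G$ with finite convex programs.

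## 5 Proof of the Minimax Optimality of UMOTS

This section proves Theorem 1. The other results and the supporting lemmas are proved in the appendices.

Draw an infinite reward sequence for each arm in advance, independently of the variables $\xi_i(t)$. Let $\mathcal X$ be the $\sigma$-field these sequences generate. We add the arm as a subscript to the quantities of Section 3. Define the $\mathcal X$-measurable variables
$$D_t=\sup_{n\ge b_0}(\mu_1-\tau_{1,n}(t))_+,\qquad Y=\sup_{n\ge1}n^{1/(2q)}|\hat\mu_{1,n}-\mu_1|,$$
$$Z_t=D_t+\min\{Yt^{-1/q},\ t^{-1/(2q)}\}.$$
Note that $D_t$ is nonincreasing in $t$. The first two lemmas control the clipping threshold.

**Lemma 1.** If $P_1\in\mathcal V_p$, then $\mathbb EY\le C$, and for all $t\ge1$ and $\epsilon>0$,
$$\mathbb P(D_t\ge\epsilon)\le C(K/t)^3\epsilon^{-3q}.$$
Consequently $\mathbb EZ_t\le C(K/t)^{1/q}$.

**Lemma 2.** Let $N=T/K$ and $w_*=32(b_0/N)^{1/q}$. If $P_i\in\mathcal V_p$, then
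$$\sum_{n\ge b_0}\mathbb E(\tau_{i,n}(T)-\mu_i-2w_*)_+\le17w_*N.$$

By (4) and the monotonicity of $g$, in every round $t>b_0K$,
$$\theta_1(t)\ge\mu_1-Z_t-T_1(t-1),\qquad\text{and}\qquad\tilde\theta_1(t)\ge\mu_1\ \Longrightarrow\ \theta_1(t)\ge\mu_1-Z_t.\tag{5}$$
Call such a round *stalled* if $\max_i\theta_i(t)<\mu_1-Z_t$. Let $B_n$ count the stalled rounds $t\le T$ with $T_1(t-1)=n$.

**Lemma 3.** If $P_1\in\mathcal D$, then $\mathbb EB_n\le(n+1)^{-3}$. If $P_1\in\mathcal C$, then $\mathbb EB_n\le T^{1/p}(n+1)^{-3}$.

*Proof of Theorem 1.* Initialization costs at most $b_0\sum_i\Delta_i$. In every later round,
$$\Delta_{A_t}\le(\mu_1-\theta_{A_t}(t))_++(\theta_{A_t}(t)-\mu_{A_t})_+.$$

**Bounding the underestimation.** The first term is at most $Z_t$ unless the round is stalled. In a stalled round it is at most $Z_t+T_1(t-1)$, by (5). By Lemmas 1 and 3, its expected sum is at most
$$\sum_{t\le T}\mathbb EZ_t+\sum_nn\,\mathbb EB_n\le CK^{1/q}T^{1/p}+T^{1/p}.$$

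**Bounding the overestimation.** If arm $i$ is pulled after $n$ earlier pulls, then $\theta_i(t)\le\tau_{i,n}(t)\le\tau_{i,n}(T)$. Each pair $(i,n)$ occurs at most once. By Lemma 2, the expected sum of the second term is at most
$$2w_*T+17w_*NK=19w_*T\le CK^{1/q}T^{1/p}.$$
Adding the three contributions proves the theorem. ∎

## 6 Conclusion and Future Work

Under a moment bound, one clipped sampling rule combines the minimax rate with the locally optimal asymptotic constant in every reward model. This settles simultaneous optimality for the subGaussian and moment models. It also gives an exact compatibility criterion for nested regular models.

The moment bound must be known, and we have not optimized the numerical constants. For an arbitrary model, evaluating (2) requires an optimization oracle, and we give no convergence rate in Theorem 2. Sharp remainder terms and a practical implementation for the subGaussian model remain open.

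## Appendix A: Proofs of Theorems

We need two more lemmas. Write $F$ and $\hat F_n$ for the distribution functions of $P$ and $\hat P_n$.

**Lemma 4.** Let $0<c<\underline J(P,x)$. There are $\eta>0$ and $n_0$ such that, for any $n\ge n_0$ rewards with $\|\hat F_n-F\|_\infty\le\eta$, the sample (2) satisfies $\mathbb P_\xi(\tilde\theta>x)\le e^{-cn}$.

**Lemma 5.** Let $\mathcal M$ be a model with $\underline{\mathcal K}_{\mathcal M}(P,x)<\infty$. Some weak limit $Q$ of laws in $\{Q'\in\mathcal M:m(Q')>x\}$ satisfies $m(Q)\ge x$ and $\mathrm{KL}(P,Q)\le\underline{\mathcal K}_{\mathcal M}(P,x)$. Also, $\mathcal V_p$ and $\mathcal G$ are closed.

If $m(P)<x$, then $Q\ne P$ in Lemma 5. Hence $\underline J(P,x)>0$ in that case.

### A.1 Proof of Theorem 2

Fix $0<c<\underline J(P_i,\mu_1)$ and take $\eta$ from Lemma 4. Let $\epsilon=\min\{1,\Delta_i/2\}$. By the law of large numbers, there is a power of two $l$ with
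$$32e\,l^{-1/q}\le\epsilon/2,\qquad\mathbb P(|\hat\mu_{i,l}-\mu_i|>\epsilon/2)\le1/16.$$
Put $L=\lceil\log T/c\rceil$ and $L'=\max\{L,\lceil20l\log T\rceil\}$. Throughout, $T$ is large, and implicit constants may depend on everything except $T$.

Call $n\ge L$ *typical* if $\|\hat F_{i,n}-F_i\|_\infty\le\eta$ and $M_{i,\bar n,\bar n/l}\le\mu_i+\epsilon/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the first condition fails with probability at most $2e^{-2n\eta^2}$. By (10) below, the second fails with probability at most $2^{-n/(2l)}$.

For typical $n$ and $t\le T$, the choice $b=\bar n/l$ in (3) gives
$$\tau_{i,n}(t)\le\mu_i+\epsilon/2+32\,l^{-1/q}\,T^{20l/n}.$$
The right side is bounded by a constant for $n\ge L$, and by $\mu_i+\epsilon$ for $n\ge L'$. For typical $n$ we therefore have
$$\tau_{i,n}(t)-n\le\mu_1-1,\qquad\text{and}\qquad\tau_{i,n}(t)\le\mu_1-\epsilon\ \text{ if }n\ge L'.\tag{6}$$

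Consider the rounds $t\le T$ with $A_t=i$, and write $n=T_i(t-1)$. Each $n$ occurs at most once, so at most $L$ of these rounds have $n<L$. Among those with $n\ge L$, we set aside four kinds.

1. Rounds with atypical $n$ have expected number $O(1)$.
2. Stalled rounds have expected number $O(1)$, by Lemma 3.
3. Rounds with typical $n$ and $\tilde\theta_i(t)>\mu_1$ have expected number at most $Te^{-cL}\le1$. This uses Lemma 4 and the independence of $\xi_i(t)$ from $\mathcal X$ and the past.
4. Rounds with $n<L'$ and $\hat\mu_{i,n}>\mu_1-\epsilon$ have expected number $o(L')$, by the law of large numbers.

Every remaining round is not stalled, so $\theta_i(t)\ge\mu_1-Z_t$.

**Remaining rounds with $n\ge L'$.** Here (6) forces $Z_t\ge\epsilon$. Since $Z_t\le D_t+t^{-1/(2q)}$, Lemma 1 gives $\sum_t\mathbb P(Z_t\ge\epsilon)<\infty$. These rounds contribute $O(1)$.

**Remaining rounds with $L\le n<L'$.** Here $\tilde\theta_i(t)\le\mu_1$ and $\hat\mu_{i,n}\le\mu_1-\epsilon$. Thus $g(\tilde\theta_i(t))\le g(\mu_1)\le\mu_1-\gamma\epsilon$. By (6), the lower clip is also at most $\mu_1-\gamma\epsilon$. Hence $Z_t\ge\gamma\epsilon$, and the event
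$$E_T=\Big\{\max_{t\le T}t^{1/q}Z_t\ge\epsilon L^{1/(2q)}\Big\}$$
occurs. For $2^j\le t<2^{j+1}$, we have $t^{1/q}Z_t\le Y+2\cdot2^{j/q}D_{2^j}$. Lemma 1 and a union bound give
$$\mathbb P(E_T)\le\mathbb P\big(Y\ge\tfrac\epsilon2L^{1/(2q)}\big)+(1+\log_2T)\,O(L^{-3/2})\longrightarrow0.$$
These rounds contribute at most $L'\,\mathbb P(E_T)=o(\log T)$.

Altogether $\mathbb E[T_i(T)]\le L+o(\log T)$. Let $c\uparrow\underline J(P_i,\mu_1)$. ∎

### A.2 Proof of Theorem 3

We use the following inequality of Garivier et al. (2019). For two instances that differ only in arm $i$,
$$\mathbb E_{\nu[P]}[T_i(T)]\,\mathrm{KL}(P,Q)\ge\Big(1-\frac{\mathbb E_{\nu[P]}[T_i(T)]}T\Big)\log\frac T{T-\mathbb E_{\nu[Q]}[T_i(T)]}-\log2.$$
Let $P$ be any law with finite mean, possibly outside both models. If $m(Q)>\mu_1$, then
$$T-\mathbb E_{\nu[Q]}[T_i(T)]\le\frac{R_{\nu[Q]}(T)}{m(Q)-\mu_1}.$$
This is at most $T^{o(1)}$ for $Q\in\mathcal D$, and is $O(T^{1/p})$ for $Q\in\mathcal C$. The logarithm above is then at least $(1-o(1))\log T$ or $(1/q-o(1))\log T$, respectively.

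Apply the inequality along any subsequence on which $\mathbb E_{\nu[P]}[T_i(T)]=O(\log T)$, and optimize over $Q$. This gives
$$\liminf_T\frac{\mathbb E_{\nu[P]}[T_i(T)]}{\log T}\ge\frac1{J(P,\mu_1)}.\tag{7}$$
Taking $P=P_i$ proves (a).

For (b), we may assume $\underline J(P_i,\mu_1)<\infty$. Choose laws $U_j\to P_i$ with $J(U_j,\mu_1)\to\underline J(P_i,\mu_1)$. Their means need not converge, so we truncate them.

Let $W$ be a bounded interval with $P_i(W)>0$ whose endpoints are not atoms of $P_i$. Let $a_j=U_j(W)$, and let $h_2$ be the binary entropy. Splitting $U_j$ over $W$ and its complement gives, for every $Q$,
$$\mathrm{KL}(U_j,Q)\ge a_j\,\mathrm{KL}(U_j(\cdot\mid W),Q)-h_2(a_j).$$
Hence $J(U_j(\cdot\mid W),\mu_1)\le(J(U_j,\mu_1)+qh_2(a_j))/a_j$.

Let $j\to\infty$ and then $W\uparrow\mathbb R$. A diagonal choice gives $P^{(j)}\to P_i$ with $m(P^{(j)})\to\mu_i$ and $\limsup_jJ(P^{(j)},\mu_1)\le\underline J(P_i,\mu_1)$. Now apply (7). The statement about UMOTS follows from Theorem 2 and the lower semicontinuity of $\underline J$. ∎

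### A.3 Proof of Proposition 1

We always have $\underline{\mathcal K}_{\mathcal M}\le\mathcal K_{\mathcal M}$, with equality if the left side is infinite. Otherwise take $Q$ from Lemma 5.

If $\mathcal M$ is closed, then $Q\in\mathcal M$, and
$$\sup_{x'<x}\mathcal K_{\mathcal M}(P,x')\le\underline{\mathcal K}_{\mathcal M}(P,x)\le\mathcal K_{\mathcal M}(P,x).$$
A monotone function has at most countably many jumps, which proves the first claim.

In the four listed cases, it suffices to show that $\mathcal K_{\mathcal M}(P,x)\le\mathrm{KL}(P,Q)$. This is immediate in case 4. In cases 1–3 we have $Q\in\mathcal M$, so we may assume $m(Q)=x$. Fix $a\in(0,1)$.

**Cases 1 and 2.** In case 1, take $Q^+\in\mathcal M$ with $m(Q^+)>x$; one exists by Lemma 5. In case 2, take $Q^+=\delta_z$ with $z>x$ close to $x$. Then $(1-a)Q+aQ^+$ lies in $\mathcal M$. In case 2 this holds because its central $p$-th moment tends to a value at most $1-a$ as $z\downarrow x$.

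The mixture has mean above $x$. Its divergence from $P$ is at most $\mathrm{KL}(P,Q)-\log(1-a)$. Let $a\downarrow0$.

**Case 3.** Translate so that $x=0$. For $u\ge0$, define
$$Q_u(dy)=(1-a)e^{uy-u^2/2}Q(dy)+a_u\delta_{z_u}(dy),$$
where $a_u$ and $z_u$ are chosen to give total mass one and mean $u$. Since $Q\in\mathcal G$, we have $a_u\ge a$. Both $a_u$ and $z_u$ are continuous in $u$, with $a_0=a$ and $z_0=0$.

With $\Psi(\lambda)=\mathbb E_Qe^{\lambda X-\lambda^2/2}\le1$, put
$$f_u(\lambda)=\mathbb E_{Q_u}e^{\lambda(X-u)-\lambda^2/2}=(1-a)\Psi(\lambda+u)+a_ue^{\lambda(z_u-u)-\lambda^2/2}.$$
We have $f_u(0)=1$, $f_u'(0)=0$ and $f_0''(0)\le-a$. Since $f_u''(\lambda)$ is jointly continuous, there is $\lambda_0>0$ such that $f_u$ is concave on $[-\lambda_0,\lambda_0]$ for all small $u$. Thus $f_u\le1$ there.

For small $u$ we also have $|z_u-u|\le\lambda_0/4$, and for $|\lambda|\ge\lambda_0$,
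$$f_u(\lambda)\le1-a+a_ue^{-\lambda_0^2/4}<1.$$
So $Q_u\in\mathcal G$ for all small $u>0$. Finally,
$$\mathrm{KL}(P,Q_u)\le\mathrm{KL}(P,Q)-\log(1-a)-u\,m(P)+u^2/2.$$
Let $u\downarrow0$ and then $a\downarrow0$. ∎

The argument in case 3 applies to every $Q\in\mathcal G$ with mean $x$. Together with Lemma 5, it shows that
$$\mathcal K_{\mathcal G}(P,x)=\min\{\mathrm{KL}(P,Q):Q\in\mathcal G,\ m(Q)\ge x\}.\tag{8}$$

### A.4 Proof of Theorem 4

Let $\mathcal D$ consist of the laws $Q$ on $[0,1]$ that give no mass to the open interval $(0,m(Q)-\frac12)$. This is no restriction when $m(Q)\le\frac12$. The set is closed by the portmanteau theorem, and hence compact.

Let $P$ be finitely supported on $[0,1]$ with $m(P)<\frac12$. Mix $P$ with $\delta_1$ so that the mean is slightly above $\frac12$. The mixture lies in $\mathcal D$, and the weight of $P$ tends to at least $\frac12$ as the mean decreases to $\frac12$. Therefore $\mathcal K_{\mathcal D}(P,\frac12)\le\log2<1$. An asymptotically optimal policy must then satisfy
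$$\mathbb E_{(\delta_{1/2},P)}[T_2(T)]\ge\log T\quad\text{for all large }T.\tag{9}$$

Suppose such a policy exists. We construct laws
$$U_j=\Big(1-\sum_{s\le j}a_s\Big)\delta_0+\sum_{s\le j}a_s\delta_{1/s},$$
starting from $a_1=1/8$. Given $U_j$, choose a horizon $t_j\ge j$ at which (9) holds for $U_j$, and set $a_{j+1}=\frac12\min\{a_j,t_j^{-2}\}$.

The limit $U$ has mean at most $1/4$, so $U\in\mathcal D$. Its total variation distance from $U_j$ is at most $t_j^{-2}$. Coupling the first $t_j$ rewards of arm 2 gives
$$\mathbb E_{(\delta_{1/2},U)}[T_2(t_j)]\ge\log t_j-1.$$
But $U$ gives positive mass to every interval $(0,\eta)$, so $\mathcal K_{\mathcal D}(U,\frac12)=\infty$. Asymptotic optimality would require regret $o(\log T)$ on this instance, a contradiction. ∎

### A.5 Proof of Theorem 5

The regret bounds follow from Theorem 1, Proposition 1 and Corollary 1, with $b_0=64$. For (a) and (b), translate so that $\mu=0$. If $\kappa<\infty$, let $Q$ attain (8), and write $m=m(Q)\ge\Delta$.

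**Part (a).** The inequality is strict if $\kappa=\infty$. Otherwise let $Q^-$ be the law proportional to $e^{-\Delta y}Q(dy)$. Then
$$\kappa=\mathrm{KL}(P,Q^-)-\log\mathbb E_Qe^{-\Delta X}\ge\Delta m-\Delta^2/2\ge\Delta^2/2.$$
Equality forces $P=Q^-$ and $\mathbb E_Qe^{-\Delta X}=e^{-\Delta^2/2}$. These imply $\mathbb E_Pe^{\Delta X}=e^{\Delta^2/2}$.

Conversely, suppose this identity holds. Then $Q^+(dy)=e^{\Delta y-\Delta^2/2}P(dy)$ is a probability law with $\mathbb E_{Q^+}e^{\lambda X}\le e^{\lambda\Delta+\lambda^2/2}$ for all $\lambda$. So it has mean $\Delta$ and lies in $\mathcal G$. Since $\mathrm{KL}(P,Q^+)=\Delta^2/2$, equation (8) gives $\kappa=\Delta^2/2$.

The function $\mathbb E_Pe^{\lambda X}-e^{\lambda^2/2}$ is entire, and it vanishes identically only for $P=\mathcal N(0,1)$. This proves the last claim.

**Part (b).** The bound is immediate if $\kappa>1/2$, so assume $\kappa\le1/2$. Let $f_P$ and $f_Q$ be densities for a common measure. Let $H$ be the measure with density $(\sqrt{f_Q}-\sqrt{f_P})^2$, and let $h$ be its mass. Then $H\le P+Q$. Also $0<h\le\kappa$, since this squared Hellinger distance is at most the divergence.

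For $\lambda>0$, Jensen's inequality gives
$$\exp\Big(\frac\lambda h\int y\,dH\Big)\le\frac2h\,e^{\lambda m+\lambda^2/2}.$$
Optimizing over $\lambda$ yields $\int y\,dH\le hm+h\sqrt{2\log(2/h)}$. By the Cauchy–Schwarz inequality,
$$m=\int y\,dH+2\int y\sqrt{f_P}\,(\sqrt{f_Q}-\sqrt{f_P})\le hm+h\sqrt{2\log(2/h)}+2\sqrt{vh}.$$
The map $h\mapsto h\sqrt{\log(2/h)}$ is increasing on $(0,\frac12]$, and $\kappa\ge\Delta^2/2$. Therefore
$$\frac\Delta2\le2\kappa\sqrt{\log(2/\Delta)}+2\sqrt{v\kappa}\le2\kappa\sqrt{\log(2/\Delta)}+\frac\Delta4+\frac{4v\kappa}\Delta.$$
Rearranging proves (b). ∎

## Appendix B: Proof of Supporting Lemmas

Suppose each block mean differs from $\mu$ by more than $u$ with probability at most $a$. If the median differs by more than $u$, so do at least $b/2$ block means. A union bound over sets of $b/2$ blocks gives
$$\mathbb P(|M_{s,b}-\mu|>u)\le(4a)^{b/2}.\tag{10}$$

For a law in $\mathcal V_p$, the centered partial sums $\Sigma_n$ satisfy $\mathbb E|\Sigma_n|^p\le2n$ (von Bahr and Esseen, 1965). By Markov's inequality, for $y\ge1$ a block mean deviates by more than $32y(b/s)^{1/q}$ with probability at most $2(32y)^{-p}\le1/(16y)$. Replacing $y$ by $y\,r_s(t)^{10/b}$ and applying (10) gives
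$$\mathbb P\big(|M_{s,b}-\mu|>y\,w_{s,b}(t)\big)\le2^{-b}r_s(t)^{-5}y^{-b/2}\le2^{-b}r_s(t)^{-5}y^{-3q},\qquad y\ge1.\tag{11}$$

### B.1 Proof of Lemma 1

Write $w=w_{s,b}(t)$ and $r=r_s(t)$. Since $b\ge30q$, we have $w^{3q}\le32^{3q}(b/s)^3r$. Taking $y=1+\epsilon/w$ in (11) gives
$$\mathbb P(\mu_1-M_{s,b}-w>\epsilon)\le32^{3q}\,b^32^{-b}\,s^{-3}r^{-4}\,\epsilon^{-3q}.$$
The sum of $b^32^{-b}$ is finite. With $N=t/K$, summing over powers of two gives
$$\sum_ss^{-3}r_s(t)^{-4}=\sum_{s<N}sN^{-4}+\sum_{s\ge N}s^{-3}\le4N^{-3}.$$
A union bound proves the tail estimate. Integrating it gives $\mathbb ED_t\le C(K/t)^{1/q}$.

Doob's $L^p$ inequality gives $\mathbb E\max_{n\le2^{j+1}}|\Sigma_n|\le4q\,2^{j/p}$. Hence
$$\mathbb EY\le\sum_{j\ge0}2^{j(1/(2q)-1)}\cdot4q\,2^{j/p}=4q\sum_{j\ge0}2^{-j/(2q)}\le C.\qquad∎$$

### B.2 Proof of Lemma 2

Each power of two $s$ equals $\bar n$ for exactly $s$ values of $n$. Use $b=b_0$ in (3), and write $w=w_{s,b_0}(T)$.

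If $s\le N$, then $w\le w_*(N/s)^{4/(3q)}\le w_*(N/s)^{2/3}$. By (11), $\mathbb E|M_{s,b_0}-\mu_i|\le2w$. These values of $s$ contribute at most
$$3w_*N^{2/3}\sum_{s\le N}s^{1/3}\le15w_*N.$$

If $s>N$, then $w=w_*(N/s)^{1/q}\le w_*$, and (11) gives
$$\mathbb E(M_{s,b_0}+w-\mu_i-2w_*)_+\le\int_{w_*}^\infty(w/u)^{3q}\,du\le w_*(N/s)^3.$$
These values contribute at most $w_*N^3\sum_{s>N}s^{-2}\le2w_*N$. ∎

### B.3 Proof of Lemma 3

Let $\ell=\ell_n(P_1)$, computed from the first $n$ rewards of arm 1. There are at most $(n+1)^{2k^2+1}$ histograms on $\Pi_n$. By the method of types, a histogram at divergence $a$ from the true cell probabilities occurs with probability at most $e^{-na}$. Therefore
$$\mathbb Ee^{\ell}\le(n+1)^{2k^2+1}e^{-\beta_n}=(n+1)^{-3}.\tag{12}$$

Let $G=\mathbb P_\xi(\tilde\theta\ge\mu_1)$ for these rewards. Condition on $\mathcal X$, on all draws before round $t$, and on $\xi_j(t)$ for $j\ne1$. This determines whether
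$$T_1(t-1)=n\quad\text{and}\quad\max_{j\ne1}\theta_j(t)<\mu_1-Z_t.$$
Round $t$ can count towards $B_n$ only on this event. On it, by (5), the round is stalled with probability at most $1-G$, and arm 1 is played with probability at least $G$. Arm 1 is played at most once with $T_1(t-1)=n$. Summing over $t$ gives
$$\mathbb E[B_n\mid\mathcal X]\le\min\{T,\ 1/G-1\}.$$

If $P_1\in\mathcal D$, then $G\ge e^{-\ell_+}$ by (2), so the right side is at most $e^\ell$. If $P_1\in\mathcal C$, then $G\ge e^{-q\ell_+}$, so it is at most $\min\{T,e^{q\ell}\}\le T^{1/p}e^\ell$. Now use (12). ∎

### B.4 Proof of Lemma 4

Choose $c<c'<\underline J(P,x)$. Choose $\eta>0$ so that $J(P',x)\ge c'$ whenever $d(P',P)\le2\eta$. Take $n$ large enough that $1/k\le\eta$, $P(|X|\ge k)\le\eta$ and $q\beta_n\le(c'-c)n$.

Let $Q$ satisfy $m(Q)>x$ and $\ell_n(Q)<\infty$. Define
$$P'=\sum_{S\in\Pi_n:\ \hat P_n(S)>0}\hat P_n(S)\,Q(\cdot\mid S).$$
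Then $\ell_n(Q)=n\,\mathrm{KL}(P',Q)-\beta_n$.

The distribution function of $P'$ equals $\hat F_n$ on $\Lambda_n$, so it is within $\eta$ of $F$ there. The grid has spacing at most $\eta$, and $P$ has mass at most $\eta$ outside its range. By monotonicity of distribution functions, $d(P',P)\le2\eta$.

It follows that $\ell_n(Q)\ge cn$ if $Q\in\mathcal D$, and $q\ell_n(Q)\ge cn$ if $Q\in\mathcal C$. Hence $\tilde\theta>x$ requires $\xi\ge cn$. ∎

### B.5 Proof of Lemma 5

Choose $U_j\to P$ and $Q_j\in\mathcal M$ with $m(Q_j)>x$ and $\mathrm{KL}(U_j,Q_j)\to\underline{\mathcal K}_{\mathcal M}(P,x)$. Take a bounded interval $W$ with $U_j(W)\ge\frac12$ for all $j$. By data processing,
$$\mathrm{KL}(U_j,Q_j)\ge\tfrac12\log\frac1{Q_j(W)}-\log2.$$
So $Q_j(W)$ is eventually bounded away from zero. The central moment bound and Markov's inequality then bound the means $m(Q_j)$, and hence the raw $p$-th moments.

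The sequence $Q_j$ is thus tight and uniformly integrable. A subsequence converges weakly to some $Q$, with convergence of means. Relative entropy is jointly weakly lower semicontinuous (Posner, 1975), which gives the bound on $\mathrm{KL}(P,Q)$.

The same reasoning shows that means converge along any weakly convergent sequence in $\mathcal V_p$. Fatou's lemma then shows that $\mathcal V_p$ and $\mathcal G$ are closed. ∎

## Appendix C: A Finite Sampler for the SubGaussian Model

For $z\in\Lambda_n$, let $\mathcal R_z$ be the polytope of probability vectors $u$ on $\Pi_n$ satisfying
$$\sum_Su_S\inf_{y\in S}e^{\lambda(y-z)}\le e^{\lambda^2/2+|\lambda|/k}\qquad\text{for all }\lambda\in\Lambda_n.$$
Define $\mathcal R_\infty$ by the single constraint $\sum_Su_S\inf_{y\in S}e^{k-y}\le e^{1/2}$. With $\hat u$ the empirical histogram, replace (2) by
$$\tilde\theta=\max\Big(\{-k\}\cup\Big\{z\in\Lambda_n\cup\{\infty\}:\ n\inf_{u\in\mathcal R_z}\mathrm{KL}(\hat u,u)-\beta_n\le\xi\Big\}\Big).\tag{13}$$
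Updating an arm now takes $O(\sqrt n)$ convex programs, each with $O(\sqrt n)$ variables and linear constraints.

**Proposition 2.** The regret bounds of Theorem 5 hold with the sampler (13).

*Proof.* The sampler enters the upper bounds only through Lemmas 3 and 4.

For Lemma 3, we need $\xi\ge\ell_n(P_1)$ to imply $\tilde\theta\ge\mu_1$. This is trivial if $\mu_1\le-k$. If $\mu_1>k$, the cell probabilities of $P_1$ lie in $\mathcal R_\infty$. Otherwise they lie in $\mathcal R_z$ for the least grid point $z\ge\mu_1$.

Suppose the conclusion of Lemma 4 fails for some $P\in\mathcal G$ and $c<\mathcal K_{\mathcal G}(P,x)$. Then there are sample sizes $n_j\to\infty$, data with $\|\hat F_{n_j}-F\|_\infty\to0$, points $z_j>x$ and vectors $u_j\in\mathcal R_{z_j}$ with $\limsup_j\mathrm{KL}(\hat u_j,u_j)\le c$.

Form laws $U_j$ and $Q_j$ from $\hat u_j$ and $u_j$ by placing each cell's mass at its right endpoint, or at $k_j+1$ for the last cell. Then $U_j\to P$ and $\mathrm{KL}(U_j,Q_j)=\mathrm{KL}(\hat u_j,u_j)$.

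As in Lemma 5, $Q_j$ gives a fixed bounded interval mass bounded away from zero. The constraint at $\lambda=-1$, or the one defining $\mathcal R_\infty$, bounds $\min\{z_j,k_j\}$ from above. So $z_j$ is eventually finite and bounded. The constraints at $\lambda=\pm1$ then make $Q_j$ tight. Pass to a subsequence with $z_j\to z\ge x$ and $Q_j\to Q$.

Fix $\lambda\in\mathbb R$ and a continuous, compactly supported function $0\le\phi\le1$. Applying the constraints at grid points $\lambda_j\to\lambda$ gives $\int\phi(y)e^{\lambda(y-z)}Q(dy)\le e^{\lambda^2/2}$. Letting $\phi\uparrow1$ shows that $m(Q)=z$ and $Q\in\mathcal G$. By lower semicontinuity, $\mathrm{KL}(P,Q)\le c$, which contradicts (8). ∎

## References

- Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. *J. ACM*.
- Agrawal, S., Juneja, S. and Koolen, W. (2021). Regret minimization in heavy-tailed bandits. *COLT*.
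- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values* (2026). arXiv:2612.15875.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Baudry, D., Suzuki, K. and Honda, J. (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. Preprint.
- Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory*.
- Burnetas, A. and Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- Degenne, R. and Perchet, V. (2016). Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*.
- Fan, L. and Glynn, P. (2021). The fragility of optimized bandit algorithms. Preprint.
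- Garivier, A., Hadiji, H., Ménard, P. and Stoltz, G. (2022). KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*.
- Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*
- Honda, J. and Takemura, A. (2011). An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*.
- Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*.
- Jin, T., Xu, P., Shi, J., Xiao, X. and Gu, Q. (2021). MOTS: Minimax optimal Thompson sampling. *ICML*; arXiv:2003.01803.
- Jin, T., Xu, P., Xiao, X. and Anandkumar, A. (2022). Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. *NeurIPS*.
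- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Ménard, P. and Garivier, A. (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.
- Posner, E. (1975). Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*.
- Salomon, A., Audibert, J.-Y. and El Alaoui, I. (2013). Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem. *JMLR*.
- Tusnády, G. (1977). On asymptotically optimal tests. *Ann. Statist.*
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Wei, L. and Srivastava, V. (2021). Minimax policy for heavy-tailed bandits. *IEEE Control Syst. Lett.*
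- Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inf. Theory*.
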